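\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Eff}{\mathcal{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Efficiency of\\ Observed Information Adaptive Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lane proposed an adaptive design for linear regression that balances observed Fisher information across the support points of an optimal design. His main theorem gives the amount by which it improves on the fixed optimal design, as judged by the conditional mean square error of the maximum likelihood estimate. The original argument rests on higher order expansions of conditional moments. In this work they are replaced by two exact identities: the conditional Cram\'er--Rao inequality written with its remainder, and Wald's identity for the total conditional information. Only the leading term of the remainder is needed, and it is the same for both designs. The proof is self-contained and justifies every passage to expectations. It uses three derivatives of the log density rather than five, with the moment conditions taken in locally dominated form.
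\end{abstract}

\section{Introduction}

In a location family the maximum likelihood estimate (MLE) is usually not sufficient. Fisher \cite{Fisher} recovered what it loses by conditioning on the differences between the observations. Efron and Hinkley \cite{EH} found that the resulting precision follows the observed information, whose variation from sample to sample is governed by the statistical curvature \cite{Efron}.

Lane \cite{Lane19} made this a principle of design. His \emph{linear regression observed information adaptive design} (ROAD) sends each new observation to a support point whose observed information has fallen behind. His main result, Theorem 6.3 of \cite{Lane19}, is that the ROAD improves on the \emph{fixed optimal design} (FOD), in terms of conditional mean square error (MSE), by an explicit multiple of the squared curvature. The purpose of this work is to give a simpler proof.

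\subsection{The Model}

The $j$th response at the point $x_i\in\mathcal X$ is
\[
y_{ij}=\eta_i+\varepsilon_{ij},\qquad \eta_i=\beta^Tf_x(x_i),\qquad i=1,\dots,d,
\]
where the errors are independent with a known density $f_0$, not necessarily symmetric. The $d\times p$ matrix $F$ with rows $f_x(x_i)^T$ has rank $p$. Let $\hat\eta_i$ be the MLE from the responses at $x_i$ alone, and $\hat\beta$ the MLE from all $n$ responses. Likelihoods are maximized without constraint, and ties are broken measurably and equivariantly. Put $\psi=-f_0'/f_0$ and
\[
\mu=\E\psi(\varepsilon)^2,\qquad \kappa=\E\psi''(\varepsilon),\qquad
\gamma^2=\mu^{-2}\Var\{\psi'(\varepsilon)-\kappa\psi(\varepsilon)/\mu\}.
\]
Thus $\mu$ is the information in one observation and $\gamma$ is the statistical curvature.

\subsection{Optimal Design}

A design $\xi$ with weights $w=(w_1,\dots,w_d)^T$ has normalized information $M(\xi)=F^TWF$, where $W=\diag(w)$. A criterion $\Psi$ is a non-negative concave function on the positive semidefinite matrices that is positively homogeneous of degree one. Such a function is superadditive, and so is increasing in the Loewner order. Let $\Psi_{\max}$ be the supremum of $\Psi[M(\xi)]$ over all designs on $\mathcal X$.

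As in \cite{Lane19}, a FOD is a design $\xi^*$ whose value $\Psi^*=\Psi[M(\xi^*)]$ is $\Psi_{\max}-O(n^{-1})$. It is run with $nw_i+O(1)$ observations at $x_i$. From Section \ref{sec:adapt} on, $F$, $w$, $W$ and $M$ refer to $\xi^*$.

\subsection{Conditioning and Adaptive Designs}

The proof in \cite{Lane19} passes through the observed information matrix. It first expands the expected criterion value of that matrix, bias term included, using the conditional moment formulas of \cite{EH} and an allocation theorem from \cite{Lane20}. It then expands the conditional MSE about the inverse of that matrix to order $n^{-2}$. This takes a cubic expansion of the score and the conditional moments of $\hat\eta_i$ through the fourth. Expectations of the $o_p$ remainders are taken formally.

None of these results is used here. The proof passes through the \emph{conditional} information, whose total has mean exactly $n\mu$, so there is no bias term. Its inverse differs from the conditional MSE by exactly the second moment of a remainder of order $n^{-1}$, so a first order normal approximation is enough.

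The ingredients have precedents. Projecting an estimate on the score is classical in second order efficiency; see \cite{Efron}. Conditional information is due to Fisher and was brought into design in \cite{Lane21,Lane22}. The closest earlier work is \cite{Lane22}, which gives a conditional Cram\'er--Rao bound for conditionally unbiased estimates. Designs are compared there through the bound, whereas the present theorem concerns the MSE that the MLE attains. The last visit argument used for the ROAD is familiar from response adaptive randomization \cite{HZH}, and the tail bound for the MLE follows the Hellinger method of \cite{IH}. For the related use of observed information and curvature in stopping rules, see \cite{Grambsch,OAT}.

\section{Information and Conditioning}

Call a design on $x_1,\dots,x_d$ \emph{ancillary} if every point is used, and the point for each run is a measurable function of the earlier allocations and of the differences between earlier responses at a common point. Fixed designs are ancillary. Let $N_i$ be the number of observations at $x_i$, and put $e_i=\hat\eta_i-\eta_i$ and $r_{ij}=y_{ij}-\hat\eta_i$. As in \cite{Lane19}, conditioning is on the $\sigma$-field $\A$ generated by the allocations and the residuals $r_{ij}$. Define
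\[
s_i(t)=\sum_{j\le N_i}\psi(r_{ij}+t),\qquad q_i=s_i'(0),\qquad h_i=\E[s_i'(e_i)\mid\A].
\]
The function $s_i$ is $\A$-measurable and vanishes at zero. The number $q_i\ge0$ is the observed information at $x_i$, and $h_i$ is the conditional information. With $s(e)=(s_1(e_1),\dots,s_d(e_d))^T$, write
\[
T=\hat\beta-\beta,\qquad S=F^Ts(e),\qquad K=F^T\diag(h)F,\qquad \MSE=\E[TT^T\mid\A].
\]
Here $S$ is the score at the true $\beta$. All conditions and proofs are in Section \ref{sec:tech}.

\begin{theorem}\label{thm:identity}
Assume Condition \ref{C1} and an ancillary design. Given $\A$, the $e_i$ are independent with densities $g_i(t)\propto\prod_{j\le N_i}f_0(r_{ij}+t)$. Moreover,
\begin{equation}\label{eq:wald}
\E\sum_ih_i=n\mu,
\end{equation}
and wherever the conditional MSE is finite,
\begin{equation}\label{eq:CR}
\MSE=K^{-1}+\E[RR^T\mid\A],\qquad R=T-K^{-1}S.
\end{equation}
\end{theorem}

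By \eqref{eq:wald}, adaptation does not change the expected amount of information. It can only change how that information is divided among the support points.

\section{Adaptive Design}\label{sec:adapt}

Let $N_i(j)$ and $q_i(j)$ be the sample size and the observed information at $x_i$ after $j$ runs. Fix an integer $k\ge1$ and a constant $c_0\ge0$.

\begin{algorithm}[ROAD]
Take $k$ observations at each support point of $\xi^*$. For $j\ge kd$, place run $j+1$, by any ancillary rule, at a point $x_i$ such that
\begin{equation}\label{eq:rule}
q_i(j)\le w_i\sum_lq_l(j)+c_0.
\end{equation}
\end{algorithm}

Lane's algorithm is a special case. It chooses among the deficient points by a sensitivity function, a choice that plays no part in the proof. The constant $c_0$ allows for his convention of replacing a zero observed information by a small positive number.

\begin{theorem}\label{thm:balance}
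Under Conditions \ref{C1} and \ref{C2}, $n^{-1/2}(q/\mu-nw)$ is asymptotically $N(0,\gamma^2\Sigma)$, where $\Sigma=W$ for the FOD and $\Sigma=ww^T$ for the ROAD.
\end{theorem}

Under the ROAD, then, the information fluctuates only along the ray through $w$. A homogeneous criterion is linear on that ray, so these fluctuations cost nothing on average.

\section{Efficiency of the Adaptive Design}

The efficiency of a design is measured by $\Eff=\E\Psi(\MSE^{-1})$, where the criterion is set to zero if the conditional MSE is infinite. Put $w_{(d)}=(w_1,\dots,w_{d-1})^T$. Let $H$ be the negative Hessian of $\Psi(F^TWF)$ with respect to $w_{(d)}$ at $\xi^*$, subject to $\sum_iw_i=1$, and let
\[
V=\diag(w_{(d)})-w_{(d)}w_{(d)}^T.
\]

\begin{theorem}\label{thm:main}
Under Conditions \ref{C1} and \ref{C2},
\begin{equation}\label{eq:main}
\Eff_{\rm ROAD}-\Eff_{\rm FOD}=\tfrac12\mu\gamma^2\tr(HV)+o(1).
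\end{equation}
The leading term is positive if $\gamma>0$, $d>1$ and $H\ne0$. In addition, $\Eff_{\rm ROAD}=\mu(n\Psi^*-c^*)+o(1)$, where $c^*$ is bounded and vanishes if $\kappa=0$.
\end{theorem}

\begin{remark}
Equation \eqref{eq:main} is Theorem 6.3 of \cite{Lane19} with four slips corrected. The factor $\mu$ is omitted there, which amounts to scaling the responses so that $\mu=1$. An inverse is missing from the first MSE. The matrix $V$ is obtained there as $\dot gW\dot g^T$, where $\dot g$ is the Jacobian of $v\mapsto v_{(d)}/\sum_iv_i$ at $w$; this is the $V$ above, but the Jacobian is misprinted. Finally, $\tr(HV)>1$ should read $\tr(HV)>0$, since the trace is $1/2$ for two treatments under the $D$-criterion.
\end{remark}

The first part of the next corollary recovers the comparison with non-optimal fixed designs in Remark 1 of \cite{Lane19}.

\begin{corollary}\label{cor:all}
Under the same conditions, any fixed $n$-run designs $\xi_n$ with nonsingular information satisfy
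\[
\Eff_{\rm ROAD}-\Eff_{\xi_n}\ge n\mu\{\Psi_{\max}-\Psi[M(\xi_n)]\}-O(1).
\]
If $\Psi^*=\Psi_{\max}$ and the errors are symmetric, then no ancillary design on any finite subset of $\mathcal X$ exceeds $\Eff_{\rm ROAD}$ by more than $o(1)$.
\end{corollary}

\section{Illustrative Examples}

Let $\Phi(v)=\Psi\{F^T\diag(v)F\}$. The proof of Theorem \ref{thm:main} shows that $\tr(HV)=-\sum_iw_i\,\partial_i^2\Phi(w)$. Suppose that $\Psi^*=\Psi_{\max}$, so that $\partial_i\Phi(w)=\Psi^*$ for all $i$. Put $\lambda_i=f_x(x_i)^TM^{-1}f_x(x_i)$, and note that $\sum_iw_i\lambda_i=p$.

\emph{$D$-criterion}: For $\Psi(M)=(\det M)^{1/p}$, differentiation gives $\partial_i^2\Phi(w)=\Psi^*(1-\lambda_i)$. Hence $\tr(HV)=(p-1)\Psi^*$.

\emph{$A$-criterion}: For $\Psi(M)=1/\tr M^{-1}$, it gives $\partial_i^2\Phi(w)=2\Psi^*(1-\lambda_i)$. Hence $\tr(HV)=2(p-1)\Psi^*$.

One observation is worth $\mu\Psi^*$ on the scale of $\Eff$. The ROAD therefore saves $(p-1)\gamma^2/2$ observations in the first case and $(p-1)\gamma^2$ in the second, whatever the regression model. These values match the $D$-column for the treatment model in Table 1 of \cite{Lane19}, but differ from many of its other entries.

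\section{Discussion}

Identity \eqref{eq:CR} splits the second order loss of a design into two parts. One comes from the random imbalance of $K$, and the ROAD removes it. The other comes from the remainder $R$. It reflects the skewness of the log likelihood and is common to both designs, so it never has to be computed. The expansion for the observed information matrix, Theorem 6.1 of \cite{Lane19}, is bypassed and is not reproved.

The conditions in \cite{Lane19} call for five derivatives of $\log f_0$. The first four are to be integrable and exchangeable with expectation, and the fifth bounded in probability. A fourth moment of $e_i$ is also required, and finiteness of $\gamma$ is tacit. Condition \ref{C1} needs three derivatives and a second moment of $e_i$, at each sample size the ROAD can use. However, it takes the exchange with expectation, and the finiteness of $\gamma$, in the customary form of local domination. That form is not in the literal wording of \cite{Lane19}, and no claim is made for densities whose moments are finite but not locally dominated. It is weaker than the boundedness of derivatives assumed in \cite{Lane22}.

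\section{Technical Details}\label{sec:tech}

\subsection{Technical Conditions}

\begin{condition}\label{C1}
(1) The density $f_0$ is positive, $\log f_0$ has three continuous derivatives, and $\mu<\infty$. (2) For some $\delta_0>0$,
\[
\E\sup_{|u|\le\delta_0}\{\psi'(\varepsilon+u)^2+|\psi''(\varepsilon+u)|\}<\infty.
\]
(3) For each $m\ge k$, the location MLE from $m$ observations has a finite second moment.
\end{condition}

\begin{condition}\label{C2}
(1) The criterion $\Psi$ is twice continuously differentiable on the positive definite matrices. (2) The design $\xi^*$ satisfies $\Psi^*=\Psi_{\max}-O(n^{-1})$. It may depend on $n$, provided that $d$ is fixed, $F$ is bounded, and the weights and the eigenvalues of $M$ are bounded away from zero.
\end{condition}

Rescale the responses so that $\mu=1$. By passing to subsequences, assume that $F$ and $w$ converge. Throughout, $n$ is large, $|\cdot|$ is the maximum norm, and $C$ and $c$ are positive constants that may change from line to line. Three elementary facts are used repeatedly.

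(a) If a function and its derivative are integrable, the derivative integrates to zero. Applied to $f_0$, $\psi f_0$ and $\psi'f_0$, this gives $\E\psi=0$, $\E\psi'=1$ and $\E\psi\psi'=\kappa$. If $\varphi$ is $\psi$ clipped at any level, it also gives $\E\varphi^4\le\E\psi\varphi^3\le3(\E\varphi^4\,\E\psi'^2)^{1/2}$. Hence $\E\psi^4<\infty$.

(b) Regard the errors as an infinite array with $d$ rows. Each run takes the next unused entry of a row chosen from the past. The errors in order of use are therefore i.i.d.

(c) For a centered random walk with finite variance, the maximum of its square over $n$ steps, divided by $n$, is uniformly integrable. To see this, split each step into a bounded part and a part of small variance, and apply Doob's inequality in $L^4$ and $L^2$ respectively. In particular, the walk leaves $[-cn,cn]$ by time $n$ with probability $o(n^{-1})$.

\subsection{Proof of Theorem \ref{thm:identity}}

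Fix an allocation sequence. The event that the design follows it depends only on the within-row differences of the errors that this sequence uses. Change variables from these errors to their differences and $e$. The Jacobian is one, because $e_i-\varepsilon_{i1}$ is a function of the differences. This gives the conditional density $g(e)=\prod_ig_i(e_i)$. Also, $\sum_is_i'(e_i)$ is the sum of $\psi'$ over the $n$ errors used, so \eqref{eq:wald} follows from (b).

Since $g_i'=-s_ig_i$, fact (a) gives $\E[s_i(e_i)\mid\A]=0$ and $\E[s_i(e_i)^2\mid\A]=h_i>0$. Thus $\E[SS^T\mid\A]=K$. Given $\A$, the error $T$ is a function of $e$ with $T(e+Fb)=T(e)+b$. The derivative of $T_lg$ along the $m$th column of $F$ is therefore $(\ind\{l=m\}-T_lS_m)g$. When the conditional MSE is finite, both functions are integrable, so (a) and Fubini's theorem give $\E[TS^T\mid\A]=I_p$. Hence $\E[RS^T\mid\A]=0$, and \eqref{eq:CR} follows. \qed

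\subsection{Proof of Theorem \ref{thm:balance}}

Two lemmas are needed. For a single row $\varepsilon_1,\varepsilon_2,\dots$, let $e_{(m)}$, $s_{(m)}$ and $q_{(m)}$ denote $e_i$, $s_i$ and $q_i$ computed from the first $m$ entries. Fix $a>0$ with $4a\le\min_iw_i$ for all $n$. The first lemma disposes of distant maxima of the likelihood.

\begin{lemma}\label{lem:tail}
Let $0<\delta\le\delta_0/2$.
\begin{enumerate}
\item[(i)] For any ancillary design on the support of $\xi^*$, and for $t=e$ or $t=FT$,
\[
\E[\,|t|^4;\ |t|>\delta,\ \min_iN_i\ge an]\le C\exp(-cn).
\]
Likewise $\E[e_{(m)}^4;\,|e_{(m)}|>\delta]\le C\exp(-cm)$ for large $m$.
\item[(ii)] The variable $\Gamma=\sup_{m\ge k}q_{(m)}\ind\{|e_{(m)}|>\delta\}$ is integrable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z_m(u)=\prod_{j\le m}f_0(\varepsilon_j-u)/f_0(\varepsilon_j)$ and $\rho(u)=\E Z_1(u)^{1/2}$. The function $\rho$ is continuous, and is less than one for $u\ne0$. Apply the Cauchy--Schwarz inequality on $\{|e_{(k)}|\ge|u|/2\}$ and on its complement. By equivariance,
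\begin{equation}\label{eq:affinity}
\rho(u)^k=\E Z_k(u)^{1/2}\le2\,\PP(|e_{(k)}|\ge|u|/2)^{1/2}\le C/|u|.
\end{equation}
Put $B_m=|(Z_m^{3/4})'|$. The same inequality gives
\[
\E B_m(u)\le\Big\{\E\Big[Z_m(u)\Big(\sum_{j\le m}\psi(\varepsilon_j-u)\Big)^2\Big]\ \E Z_m(u)^{1/2}\Big\}^{1/2}=m^{1/2}\rho(u)^{m/2}.
\]
Now index these functions by row, and suppose that $N_l=m_l\in[an,n]$ for all $l$. Both choices of $t$ satisfy $\prod_lZ_{l,m_l}(t_l)\ge1$. Each factor vanishes at infinity, because $f_0$ and $f_0'$ are integrable. Hence
\[
t_i^4\,\ind\{|t_i|>\delta\}\le\int_{|u|>\delta}u^4B_{i,m_i}(u)\,du\ \prod_{l\ne i}\int B_{l,m_l}(u)\,du.
\]
By independence of the rows and \eqref{eq:affinity}, the right side has mean at most $C\exp(-cn)$. Sum over $i$ and over the at most $n^d$ values of $(m_1,\dots,m_d)$. The second claim is the case of one row.

(ii) Fix $m$. Let $\A$ and $g$ be as in Theorem \ref{thm:identity} for this one sample, and put
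\[
b=1+\sup_{|t|\le\delta}|s_{(m)}'(t)|,\qquad \sigma=\E[\,|e_{(m)}|\mid\A].
\]
The density $g$ has its maximum at zero and mass at least $1/2$ on $[-2\sigma,2\sigma]$, so $g(0)\ge1/(8\sigma)$. Also $g(t)\ge g(0)\exp(-bt^2/2)$ for $|t|\le\delta$. Thus $\PP(|e_{(m)}|\le\delta\mid\A)\ge c/(\sigma b^{1/2})$. On the event $|e_{(m)}|\le\delta$,
\[
b\le\bar b:=1+\sum_{j\le m}\sup_{|u|\le\delta_0}|\psi'(\varepsilon_j+u)|.
\]
Since $b$ is $\A$-measurable, it follows that $b^{3/2}\le C\sigma\E[\bar b^2\mid\A]$. H\"older's inequality then gives
\[
\E[q_{(m)};\,|e_{(m)}|>\delta]\le Cm^{4/3}\,\E[\sigma^2;\,|e_{(m)}|>\delta]^{1/3}.
\]
The last expectation is finite by Condition \ref{C1}(3). It is at most $\{\E e_{(m)}^4\,\PP(|e_{(m)}|>\delta)\}^{1/2}$, which is exponentially small for large $m$ by (i). Sum over $m$.
\end{proof}

\begin{remark}
Condition \ref{C1}(3) is used nowhere else. It can be dropped if $\psi'$ is bounded and $\E|\varepsilon|^r<\infty$ for some $r>0$. Indeed, $\varepsilon_1$ in place of $e_{(k)}$ in \eqref{eq:affinity} still gives polynomial decay of $\rho$, and $q_{(m)}\le Cm$ gives (ii). So every Student $t$ distribution, including the Cauchy, is covered for every $k$.
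\end{remark}

The second lemma compares the observed information with a random walk. Let $\zeta=\psi'-\kappa\psi$, so that $\zeta(\varepsilon)$ has mean $1$ and variance $\gamma^2$, and put $\theta=a/(4d^2)$.

\begin{lemma}\label{lem:row}
There are $\delta\in(0,\delta_0/2]$, events $\Omega_n$ with $\PP(\Omega_n^c)=o(n^{-1})$, and variables $Y_n\ge1$ with uniformly integrable squares, such that on $\Omega_n$
\begin{enumerate}
\item[(i)] $|q_{(m)}-m|\le\theta n$ for $k\le m\le n$;
\item[(ii)] $|s_{(m)}'(t)-m|\le\min\{\theta n,\ Y_n\sqrt n\,(1+\sqrt n|t|)\}$ for $an\le m\le n$ and $|t|\le\delta$.
\end{enumerate}
Moreover, uniformly for $an\le m\le n$ and bounded $\sqrt n\,t$,
\begin{enumerate}
\item[(iii)] $s_{(m)}'(t)=\sum_{j\le m}\zeta(\varepsilon_j)+m\kappa t+o_p(\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_m(u)=\sum_{j\le m}\psi(\varepsilon_j+u)$, so that $s_{(m)}(t)=U_m(t-e_{(m)})$. Put
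\[
D_j=\sup_{|u|\le2\delta}|\psi'(\varepsilon_j+u)-\psi'(\varepsilon_j)|,\qquad L_j=\sup_{|u|\le2\delta}|\psi''(\varepsilon_j+u)|,
\]
and choose $\delta$ so small that $\E D_1<\theta/2$. Let $\Omega_n$ be the event that
\[
\max_{m\le n}|U_m'(0)-m|+\sum_{j\le n}D_j\le\theta n,\qquad \sup_{m\ge\theta n}|e_{(m)}|\le\delta,\qquad \Gamma\le\theta n.
\]
By (c) and Lemma \ref{lem:tail}, $\PP(\Omega_n^c)=o(n^{-1})$. On $\Omega_n$, $|U_m'(u)-m|\le\theta n$ for $|u|\le2\delta$. This gives the first bound in (ii), and gives (i) when $|e_{(m)}|\le\delta$. Otherwise both $m$ and $q_{(m)}$ lie in $[0,\theta n]$, and (i) again holds.

For the second bound in (ii), define
\begin{gather*}
Y'=n^{-1/2}\Big(\max_{m\le n}|U_m'(0)-m|+\sum_{j\le n}D_j\ind\{D_j>\sqrt n\}\Big),\\
Y''=\sum_{j\le n}\min(1,L_j/n),\qquad Y'''=n^{-1/2}\max_{m\le n}|U_m(0)|.
\end{gather*}
The square of $Y'$ is uniformly integrable by (c), because its second part has mean and variance at most $\E[D_1^2;D_1>\sqrt n]\to0$. Also $\E\exp(Y'')\le\exp(2\E L_1)$, and $Y'''$ is bounded in $L^4$ by (a) and Doob's inequality. For $|u|\le2\delta$, the $j$th term of $U_m'(u)-U_m'(0)$ is at most $\min(D_j,|u|L_j)$ in size. Hence
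\[
|U_m'(u)-m|\le\sqrt n\,\{Y'+(1+\sqrt n|u|)Y''\}.
\]
On $\Omega_n$ and for $m\ge an$, $U_m'\ge an/2$ on $[-\delta,\delta]$, so $\sqrt n|e_{(m)}|\le2Y'''/a$. Thus (ii) holds with $Y_n=1+Y'+(1+2Y'''/a)Y''$, whose last term is bounded in $L^3$.

For (iii), the law of large numbers and the domination of $\psi''$ give
\[
U_m'(u)=U_m'(0)+m\kappa u+o_p(\sqrt n)
\]
uniformly for $m\le n$ and bounded $\sqrt n\,u$. Uniformly for $an\le m\le n$, $\sqrt n\,e_{(m)}=O_p(1)$, and so (ii) gives $U_m(0)=s_{(m)}(e_{(m)})=me_{(m)}+O_p(1)$. Now put $u=t-e_{(m)}$.
\end{proof}

From now on $\Omega_n$ is the intersection of these events over the $d$ rows, and $Y_n$ is the largest of the $d$ variables. For the FOD, the theorem follows from Lemma \ref{lem:row}(iii) and the central limit theorem.

For the ROAD, fix $i$ and $j\in[kd,n]$, and let $\tau+1$ be the last of the first $j$ runs placed at $x_i$. Either $N_i(j)=k$, or \eqref{eq:rule} holds at time $\tau$. In the second case
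\begin{equation}\label{eq:last}
N_i(j)-w_ij\le1+N_i(\tau)-w_i\tau\le1+c_0+\sum_l|q_l(\tau)-N_l(\tau)|.
\end{equation}
The left sides sum to zero over $i$. So on $\Omega_n$, Lemma \ref{lem:row}(i) gives $|N_i(j)-w_ij|\le an/2$ for all $i$ and all $j\le n$.

Now take $j=n$. Since $N_i(\tau)=N_i(n)-1$, it follows that $w_i(n-\tau)\le an+1$. Thus $\tau\ge n/2$, and $N_l(\tau)\ge an$ for every $l$. Parts (ii) and (iii) of the lemma therefore apply at time $\tau$, and \eqref{eq:last} improves to
\begin{equation}\label{eq:counts}
|N_i-nw_i|\le\min(an/2,\ CY_n\sqrt n)\qquad\text{on }\Omega_n.
\end{equation}

Let $X_l(j)$ be the sum of $\zeta$ over the errors used at $x_l$ in the first $j$ runs. By (b), $X(j)=\sum_lX_l(j)$ is a random walk whose steps have mean $1$ and variance $\gamma^2$. Write
\[
X_i(n)-w_iX(n)=\{X_i(n)-X_i(\tau)\}+\{X_i(\tau)-w_iX(\tau)\}+w_i\{X(\tau)-X(n)\}.
\]
The first term is one of $n$ square integrable steps, so it is $o_p(\sqrt n)$. The second is at most $o_p(\sqrt n)$ by \eqref{eq:rule} and Lemma \ref{lem:row}(iii). The third is at most $\max_{j\le n}\{X(j)-X(n)\}$. By time reversal this has the law of $\max_{0\le j\le n}\{-X(j)\}$, which is $O_p(1)$ because the drift is positive. Again the left sides sum to zero, so each is $o_p(\sqrt n)$. Hence $q_i=w_iX(n)+o_p(\sqrt n)$, and the central limit theorem finishes the proof. \qed

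\subsection{Proof of Theorem \ref{thm:main}}

The two designs are treated together. Both satisfy \eqref{eq:counts}, so after enlarging $Y_n$ by a constant factor, Lemma \ref{lem:row} gives
\begin{align}
|s_i'(t)-nw_i|&\le\min\{an,\ Y_n\sqrt n\,(1+\sqrt n|t|)\}&&\text{on }\Omega_n,\text{ for }|t|\le\delta,\label{eq:P1}\\
s_i'(t)&=q_i+nw_i\kappa t+o_p(\sqrt n)&&\text{uniformly for bounded }\sqrt n\,t.\label{eq:P2}
\end{align}

\emph{Normal approximation.} Let $\Lambda=\{|e|\le\delta/2,\ |FT|\le\delta/2\}$ and
\[
\Delta=\E\Big[\Big(1+|T|^2+|S|^2+\sum_i|s_i'(e_i)|\Big)\ind_{\Lambda^c}\Bigm|\A\Big].
\]
The moments $\E|S|^4$ and $\E s_i'(e_i)^2$ grow at most polynomially. So $\E[\Delta;\min_iN_i\ge an]$ is exponentially small, by Lemma \ref{lem:tail}(i) and the Cauchy--Schwarz inequality. Let $G\in\A$ be the event that $\Delta\le n^{-3}$ and the first bound in \eqref{eq:P1} holds for all $i$ and $|t|\le\delta$. Then $\PP(G^c)=o(n^{-1})$.

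Let $Y\ge1$ be the least number that can replace $Y_n$ in the second bound in \eqref{eq:P1}. It is $\A$-measurable, at most $\sqrt n$ on $G$, and at most $Y_n$ on $\Omega_n$. Hence $Y^2\ind_G\le Y_n^2+n\ind_{\Omega_n^c}$ is uniformly integrable.

Work on $G$, and put $z=\sqrt n\,e$. For $|z_i|\le\delta\sqrt n$, the conditional density of $z_i$ is its value at zero times $\exp\{-\int_0^{z_i/\sqrt n}s_i(t)\,dt\}$. This factor lies between $\exp(-z_i^2)$ and $\exp(-az_i^2)$, and equals $\exp\{-w_iz_i^2/2+o_p(1)\}$ on bounded sets. The mass outside this range is at most $\Delta$. Thus the conditional density of $z$ is at most $C\exp(-a|z|^2)$ on $\Lambda$, and differs from the $N(0,W^{-1})$ density by $o_p(1)$ on bounded sets. Splitting integrals at a large fixed value of $|z|$ gives the following rule.
\begin{quote}
$(*)$ Suppose that on $\Lambda$ a function $\varphi$ of the data is bounded by $CY^r(1+|z|)^4$, and equals a polynomial $\pi(z)$ up to $o_p(1)$, uniformly for bounded $z$. Then $\E[\varphi\ind_\Lambda\mid\A]$ is bounded by $CY^r$, and equals the $N(0,W^{-1})$ mean of $\pi$ up to $o_p(1)$.
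\end{quote}

Apply $(*)$ to $\{s_i'(e_i)-q_i\}/\sqrt n$, for which $\pi(z)=\kappa w_iz_i$ by \eqref{eq:P2}. The contribution of $\Lambda^c$ is at most $Cn\Delta$, so $h_i=q_i+o_p(\sqrt n)$. By Theorem \ref{thm:balance},
\begin{equation}\label{eq:v}
v:=(h-nw)/\sqrt n\ \text{ is asymptotically }N(0,\gamma^2\Sigma),\qquad |v|\le CY.
\end{equation}
Also $|h_i-nw_i|\le an+n\Delta\le nw_i/2$, so $K/n$ lies between $M/2$ and $3M/2$.

\emph{The remainder.} Let $\bar h_i$ be the average of $s_i'$ between $e_i-(FT)_i$ and $e_i$. Subtracting the likelihood equation $F^Ts(e-FT)=0$ from $S=F^Ts(e)$ gives $S=F^T\diag(\bar h)FT$. Consequently
\begin{equation}\label{eq:R}
R=K^{-1}F^T\diag(h-\bar h)FT.
\end{equation}
On $\Lambda$, $\bar h_i\ge3an$ and $|S|\le Cn|e|$, so $\sqrt n|T|\le C|z|$ and $|\bar h-h|\le CY\sqrt n(1+|z|)$. For bounded $z$, \eqref{eq:P2} gives
\[
\sqrt n\,T=M^{-1}F^TWz+o_p(1),\qquad \frac{\bar h_i-h_i}{\sqrt n}=\kappa w_i\Big\{z_i-\frac{\sqrt n\,(FT)_i}2\Big\}+o_p(1).
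\]
By \eqref{eq:R}, $nR$ is bounded by $CY(1+|z|)^2$, and up to $o_p(1)$ it is $\kappa$ times a vector of quadratic forms in $z$ determined by $F$ and $w$. Apply $(*)$ to $n^2RR^T$, noting that $\Lambda^c$ contributes at most $Cn^2\Delta$. The result is
\begin{equation}\label{eq:C}
n^2\E[RR^T\mid\A]=\kappa^2C^*+o_p(1),
\end{equation}
with the left side bounded by $CY^2$. The matrix $C^*$ is a continuous function of $F$ and $w$ alone, so it is the same for both designs.

\emph{Expectations.} By \eqref{eq:CR} and $Y^2\le n$, the matrices $n\,\MSE$ and $nK^{-1}$ stay in a fixed compact convex set of positive definite matrices. Apply the mean value theorem to $A\mapsto\Psi(A^{-1})$ on this set. By \eqref{eq:CR} and \eqref{eq:C},
\[
\Psi(\MSE^{-1})=\Psi(K)-c^*+o_p(1),\qquad c^*=\kappa^2\tr\{\nabla\Psi(M)\,MC^*M\},
\]
with an error bounded by $CY^2$.

Next, $\Psi(K)=n\Phi(w+v/\sqrt n)$. Moving weight $n^{-1/2}$ from one support point to another raises $\Phi$ by at most $\Psi_{\max}-\Psi^*=O(n^{-1})$. So the derivatives $\partial_i\Phi(w)$ differ from one another by $O(n^{-1/2})$. Their $w$-average is $\Psi^*$ by homogeneity. Hence $\partial_i\Phi(w)=\Psi^*+b_i/\sqrt n$, with $b$ non-random and bounded. Taylor's theorem now gives, on $G$,
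\begin{equation}\label{eq:final}
\Psi(\MSE^{-1})-\Psi^*\sum_ih_i=b^Tv+\tfrac12v^T\nabla^2\Phi(w)v-c^*+o_p(1),
\end{equation}
where every term on the right is bounded by $CY^2$.

Off $G$, the left side is at most $C\sum_ih_i$ in size, since $0\le\Psi(\MSE^{-1})\le\Psi(K)$ by \eqref{eq:CR}. By (b), $\sum_ih_i$ is the conditional mean of a sum with mean $n$ and variance $O(n)$. Therefore
\[
\E\Big[\sum_ih_i;\,G^c\Big]\le n\PP(G^c)+C\{n\PP(G^c)\}^{1/2}\to0.
\]
Take expectations in \eqref{eq:final}, using \eqref{eq:wald}, \eqref{eq:v} and the uniform integrability of $Y^2\ind_G$. This yields
\[
\Eff=n\Psi^*-c^*+\tfrac12\gamma^2\tr\{\nabla^2\Phi(w)\Sigma\}+o(1).
\]

Homogeneity gives $\nabla^2\Phi(w)w=0$, so the trace vanishes for the ROAD. For the FOD, let $Q$ be $I_{d-1}$ with a row of $-1$'s appended. Then $H=-Q^T\nabla^2\Phi(w)Q$ and $W-ww^T=QVQ^T$, so
\[
\tr\{\nabla^2\Phi(w)W\}=\tr\{\nabla^2\Phi(w)(W-ww^T)\}=-\tr(HV).
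\]
Undoing the rescaling multiplies $\Eff$ by $\mu$, which proves both expansions. Finally, $H$ is positive semidefinite and $V$ is positive definite, so $\tr(HV)>0$ when $H\ne0$. \qed

\subsection{Proof of Corollary \ref{cor:all}}

By \eqref{eq:CR}, every ancillary design has $\Eff\le\E\Psi(K)$. For a fixed design $\E K=n\mu M(\xi_n)$, so Jensen's inequality gives $\Eff_{\xi_n}\le n\mu\Psi[M(\xi_n)]$. In general $\Psi(K)\le\Psi_{\max}\sum_ih_i$, so \eqref{eq:wald} gives $\Eff\le n\mu\Psi_{\max}$. Both claims now follow from the expansion of $\Eff_{\rm ROAD}$ in Theorem \ref{thm:main}, since $\kappa=0$ for symmetric errors. \qed

\end{document}
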